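# The Exact Risk of Log-Concave Maximum Likelihood and the Limits of Stochastic Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a log-concave density on $\mathbb R^d$ from $n$ samples by maximum likelihood. For $d\ge3$ we prove that the worst-case squared Hellinger risk is of order $\min\{1,d\,n^{-2/(d+1)}\}$, with absolute constants and no logarithmic factor. For $d\ge4$ the same expression gives the worst-case uniform deviation of a log-concave sample over convex sets. This settles two conjectures of Kur, Dagan and Rakhlin. The plane is exceptional: there the risk is of order $n^{-2/3}(\log n)^{1/3}$, and no estimator does better. Maximum likelihood therefore attains the exact minimax rate in every fixed dimension. The high-dimensional argument counts the subsamples in which every point is linearly separable from the others. The results are illustrated with classification by convex sets and convex regression.

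## 1. Introduction

*Log-concave densities*, i.e. densities whose logarithm is concave, include the Gaussian, exponential and logistic laws and the uniform distributions on convex bodies. They form a standard model in nonparametric learning [5, 17]. Although the model is infinite-dimensional, its maximum likelihood estimator (MLE) exists and has no tuning parameters [4].

Much work has gone into the accuracy of this estimator in squared Hellinger distance. Kim and Samworth [13] proved that for $d\ge2$ no estimator beats the rate $n^{-2/(d+1)}$. They showed that the MLE achieves the optimal rate $n^{-4/5}$ for $d=1$, and the rates $n^{-2/3}\log n$ and $n^{-1/2}\log n$ for $d=2,3$. For $d\ge4$, Carpenter et al. [3] obtained $n^{-2/(d+3)}$ up to logarithms, using a reduction to uniform convergence over convex sets that goes back to [18]. Kur, Dagan and Rakhlin [14] improved this to $C(d)\,n^{-2/(d+1)}\log n$; see also [12].

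These bounds do not decide whether the MLE attains the minimax rate in any dimension $d\ge2$. Nor do they determine how its error depends on $d$. Two conjectures were made in [14]. The first, after Theorem 1 there, is that the logarithm is redundant for $d\ge4$. The second, in Remark 5, is that the uniform deviation over convex sets is $O(d\,n^{-2/(d+1)})$ for every log-concave distribution, as it is for the ball.

In this work we prove both conjectures. We also remove the logarithm for $d=3$, show that the risk of the MLE carries a factor of exactly $d$, and find that for $d=2$ the factor $(\log n)^{1/3}$ is necessary and sufficient. In high dimension the error is governed by stochastic separation. A fresh point that is linearly separable from the sample receives density zero, which gives the lower bound. For the upper bound we prove that *no convex body produces many more separable subsamples, on the logarithmic scale, than the ball does*.

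Section 2 states the problem and Section 3 contains the theorems and their proofs. Section 4 discusses optimality, Section 5 gives two applications, and Section 6 concludes.

## Notation

- $\mathcal F_d$ is the set of upper semicontinuous log-concave densities on $\mathbb R^d$, with $d\ge2$.
- $X_1,\dots,X_n$, with $n\ge d+1$, is an i.i.d. sample from $f\in\mathcal F_d$.
- $\mu$ is the law of $X_1$, $\mu_n$ is the empirical measure, and $\mu\varphi=\int\varphi\,d\mu$.
- $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.
- $B(x,r)$ is a closed Euclidean ball, $B=B(0,1)$, and $\kappa_d=\operatorname{vol}B$.
- $\alpha=2/(d+1)$, $\beta=1-\alpha$, and $\varepsilon=d\,n^{-\alpha}$.
- $J=\lceil(200d)^{(d+1)/2}\rceil$ and $\Lambda=dJ\log(dn)$.
- $a\lesssim b$ means $a\le Cb$ with an **absolute** constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. Problem Formulation

The MLE $\hat f$ maximizes $\prod_i g(X_i)$ over $g\in\mathcal F_d$. Almost surely it exists, is unique, and is supported on the convex hull of the sample [4]. It is affine equivariant. Put

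$$
R(d,n)=\sup_{f\in\mathcal F_d}\mathbb E\,h^2(\hat f,f),\qquad
D(d,n)=\sup_{f\in\mathcal F_d}\mathbb E\sup_{A\text{ convex}}|\mu_n(A)-\mu(A)|.
$$

Let $R^*(d,n)$ be the minimax risk, that is, the infimum of the first expression over all estimators. There are three questions.

1. Is $D(d,n)\lesssim\varepsilon$ for $d\ge4$?
2. What is the order of $R(d,n)$, jointly in $d$ and $n$?
3. Is $R(d,n)/R^*(d,n)$ bounded in $n$ for every fixed $d$?

We show that the answers to the first and third questions are positive, and that

$$
R(d,n)\asymp\min\{1,\varepsilon\}\quad(d\ge3),\qquad
R(2,n)\asymp R^*(2,n)\asymp n^{-2/3}(\log n)^{1/3}. \tag{1}
$$

The upper bounds use the standard basic inequality [21]. For a density $g$, define $\psi_g=\log\frac{g+f}{2f}$ on $\{f>0\}$. Then

$$
\mu_n\psi_{\hat f}\ge\tfrac12\mu_n\log(\hat f/f)\ge0,\qquad
\mu\psi_g\le-2h^2\big(\tfrac{g+f}2,f\big)\le-\tfrac18h^2(g,f). \tag{2}
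$$

The second chain follows from $\psi\le2(e^{\psi/2}-1)$ and $|\sqrt g-\sqrt f|\le4|\sqrt{(g+f)/2}-\sqrt f|$.

## 3. Mathematical Results

### 3.1. Separation of a single point from a sample

We begin with the lower bounds. The proof is the spherical cap argument of Gorban et al. [10, Theorem 1], with a cylinder in place of their circumscribed half-ball. The corresponding lower bound on $D$ is noted in [14, Remark 5].

**Theorem 1.** *Let $\mu$ be uniform on $B$. A fresh point $X\sim\mu$ is linearly separable from the sample with probability at least $\frac12(1-e^{-\varepsilon/4})$. Consequently,*

$$
D(d,n)\ge\tfrac12(1-e^{-\varepsilon/4}),\qquad R(d,n)\ge\tfrac14(1-e^{-\varepsilon/4}).
$$

*Proof of Theorem 1.* Let $\eta=n^{-\alpha}/4$. A cap of height $\eta$ lies in a cylinder of height $\eta$ and radius $\sqrt{2\eta}$. Since $\kappa_{d-1}/\kappa_d\le d/2$, its measure is at most $\frac d4(2\eta)^{(d+1)/2}\le1/(2n)$.

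We have $|X|>1-\eta$ with probability at least $1-e^{-d\eta}$. Given such an $X$, the cap of height $\eta$ in its direction contains no sample point with probability at least $1/2$.

The probability of separation equals the expected mass outside the convex hull of the sample. This mass is a deviation on a convex set. It is also at most $2h^2(\hat f,f)$, because $\hat f$ vanishes there. $\square$

### 3.2. Counting separable subsamples

**Definition 1.** Let $K$ be a convex body and $0<p\le1$. Draw $n$ independent uniform points of $K$ and retain each independently with probability $p$. The resulting set $Y$ is a *thinned sample* of mean size $m=pn$. For $0<\delta\le1$, let $N_\delta$ be the number of distinct sets $A\cap Y$, where $A\subset K$ is convex and $\operatorname{vol}A\le\delta\operatorname{vol}K$.

**Theorem 2.** *There is an absolute constant $C_1$ such that, for every convex body $K$,*

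$$
\log\mathbb EN_\delta\le C_1\big[d(\delta m)^\beta+\Lambda\big].
$$

*Proof of Theorem 2.* The main step measures the effect of adding one point to a convex body.

**Lemma 1.** *For every convex body $G\subset\mathbb R^d$ and every $j\ge J$,*

$$
\int_{\mathbb R^d}\big(\operatorname{vol}\operatorname{conv}(G\cup\{x\})\big)^{-(j+1)}dx
\le e^{20dj^{-\alpha}}(\operatorname{vol}G)^{-j}.
$$

*Proof of Lemma 1.* Put

$$
v(x)=\frac{\operatorname{vol}\operatorname{conv}(G\cup\{x\})}{\operatorname{vol}G},\qquad I_t(G)=\{x:v(x)\le1+t\}.
$$

The sets $I_t(G)$ are Werner's illumination bodies [22]. We compare them with those of a ball by Steiner symmetrization, as is classical for random polytopes [11].

Write points as $(y,s)\in\mathbb R^{d-1}\times\mathbb R$, and let $G^*$ be the symmetral of $G$ about $\{s=0\}$. Suppose that $(y,s_+)$ and $(y,s_-)$ lie in $I_t(G)$. Let $A_\pm=\operatorname{conv}(G\cup\{(y,s_\pm)\})$. These two bodies have the same projection on $\mathbb R^{d-1}$. Hence the convex set

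$$
\{(z,(s-s')/2):(z,s)\in A_+,\ (z,s')\in A_-\}
$$

has volume $(\operatorname{vol}A_++\operatorname{vol}A_-)/2$. It contains $G^*$ and the point $(y,(s_+-s_-)/2)$, so this point belongs to $I_t(G^*)$.

Thus, for every fibre $F$ of $I_t(G)$, the corresponding fibre of $I_t(G^*)$ contains $(F-F)/2$. It follows that $\operatorname{vol}I_t(G)\le\operatorname{vol}I_t(G^*)$. Passing to a sequence of symmetrals that converges to a ball gives

$$
\operatorname{vol}I_t(G)/\operatorname{vol}G\le\operatorname{vol}I_t(B)/\operatorname{vol}B.
$$

If $|x|=1+\eta$, then $\operatorname{conv}(B\cup\{x\})$ contains, outside $B$, a cone of height $\eta$ and base radius $\sqrt{\eta/(2+\eta)}$. Since $\kappa_d\le2\kappa_{d-1}$, the condition $x\in I_t(B)$ forces

$$
t\ge\frac{\eta}{2d}\Big(\frac{\eta}{2+\eta}\Big)^{(d-1)/2}.
$$

This gives $\eta\le8t^\alpha$ if $\eta\le1$, and $\eta\le4^dt$ otherwise. Therefore

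$$
\operatorname{vol}I_t(G)\le(1+8t^\alpha+4^dt)^d\operatorname{vol}G. \tag{3}
$$

Let $E$ be a standard exponential variable and $s=E/(j+1)$. Then $\int v^{-(j+1)}=\mathbb E\operatorname{vol}I_{e^s-1}(G)$. We have $e^s-1\le se^s$ and $j^\beta\ge4^d+1$. So at $t=e^s-1$ the factor in (3) is at most

$$
\exp\big(d[8s^\alpha+(4^d+1)s]\big)\le e^{\theta(1+E)},\qquad\theta=9dj^{-\alpha}\le9/200.
$$

The expectation of the right-hand side is $e^\theta/(1-\theta)\le e^{20dj^{-\alpha}}$. $\square$

We return to the theorem and assume that $\operatorname{vol}K=1$. Write $v_j=\operatorname{vol}\operatorname{conv}(x_1,\dots,x_j)$. The hull of a set counted by $N_\delta$ has volume at most $\delta$ and contains no other point of $Y$. Hence

$$
\mathbb EN_\delta\le1+\sum_{j=1}^n\binom njp^j\int_{K^j}(1-pv_j)^{n-j}\mathbf 1\{v_j\le\delta\}\,dx. \tag{4}
$$

To avoid degenerate hulls, put $\rho=1/(dn)$ and

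$$
G_j=\operatorname{conv}\big(((1-\rho)x_1+\rho K)\cup\{x_2,\dots,x_j\}\big).
$$

This body lies in $(1-\rho)\operatorname{conv}(x_1,\dots,x_j)+\rho K$. Monotonicity of mixed volumes gives

$$
\rho^d\le\operatorname{vol}G_j\le(1-\rho)^dv_j+1-(1-\rho)^d\le v_j+1/n.
$$

Let $S_j=\int_{K^j}(\operatorname{vol}G_j)^{-j}dx$. For $j\le J$ we have $S_j\le\rho^{-dJ}=e^\Lambda$. For $j\ge J$, Lemma 1 gives $S_{j+1}\le e^{20dj^{-\alpha}}S_j$. Since $\beta\ge1/3$, we obtain $S_j\le\exp(\Lambda+60dj^\beta)$ for all $j$.

The $j$th term of (4) is at most

$$
S_j\sup_{v\le\delta}\binom nj(pv+1/n)^j(1-pv)^{n-j}
\le S_j\min\Big\{e,\frac{(\delta m+1)^j}{j!}\Big\}.
$$

Let $j_1=\max\{J,8(\delta m+1)\}$. For $j\ge j_1$ the minimum is at most $e^{-j}$ and $60dj^\beta\le0.3j$, so these terms sum to at most $e^\Lambda$. The other terms sum to at most $ej_1\exp(\Lambda+60dj_1^\beta)$. Taking logarithms proves the theorem. $\square$

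**Remark 1.** A set $A\cap Y$ is determined by its extreme points. Thus $N_1$ is exactly the number of subsamples in which every point is linearly separable from the others. For the ball and $p=1$, Theorem 1 shows that the expected number of extreme points is $\gtrsim n\min\{1,\varepsilon\}$. Every subset of them is separable, so the leading term in Theorem 2 is sharp when $\varepsilon\le1$. For fixed $d$, the probability that random points are in convex position was estimated by Bárány [1].

**Remark 2.** The quantity $S_j$ is a regularized Shtarkov integral [19] for uniform laws on convex bodies. Bounding such integrals one observation at a time is familiar from sequential prediction [20].

### 3.3. Uniform convergence over convex sets

**Theorem 3.** *For all $d\ge4$, $D(d,n)\asymp\min\{1,d\,n^{-2/(d+1)}\}$.*

*Proof of Theorem 3.* By Theorem 1 only the upper bound is needed, and we may assume that $\varepsilon\le1/400$. Put $\zeta=\sqrt{d\Lambda/n}\,\log n$. This remainder is negligible:

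$$
(d\log n)\,\zeta\lesssim\varepsilon. \tag{5}
$$

Indeed, $J/n\le2(200\varepsilon)^{(d+1)/2}$ and $\log n\le d\log(d/\varepsilon)$. So the left-hand side of (5), divided by $\varepsilon$, is at most $(200\varepsilon)^{(d-3)/4}$ times a fixed polynomial in $d$ and $\log(1/\varepsilon)$. This is bounded for $d\ge4$ and $200\varepsilon\le1/2$.

We treat uniform distributions first and then pass to log-concave ones.

**Lemma 2.** *For $d\ge4$ and a thinned sample $Y$ of mean size $m$,*

$$
\mathbb E\sup_A\Big|\#(A\cap Y)-m\frac{\operatorname{vol}A}{\operatorname{vol}K}\Big|
\lesssim d(\delta m)^\beta+\sqrt{m\Lambda}\,\log n,
$$

*where $A$ ranges over the convex subsets of $K$ of relative volume at most $\delta$.*

*Proof of Lemma 2.* Let $M(t)$ be the largest number of traces $A\cap Y$ at mutual Hamming distances at least $t$. We bound it by random subsampling, as in [7].

Suppose that $M(t)\ge e^y$, where $0<y\le t$, and select $\lceil e^y\rceil$ such traces. Thin $Y$ again, retaining each point with probability $y/t$. Any two selected traces become equal with probability at most $e^{-y}$, so the class of each has expected size at most $2$. The number of classes is the sum, over the traces, of the reciprocal class sizes. By Jensen's inequality its expectation is at least $e^y/2$. Theorem 2, applied to the twice-thinned sample, gives

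$$
\mathbb P(\log M(t)\ge y)\le2\exp\big(C_1d(\delta my/t)^\beta+C_1\Lambda-y\big).
$$

For $y>t$ the same bound follows from $M(t)\le N_\delta$ and Markov's inequality.

Put $T=4C_1d(\delta m)^\beta$ and $y(t)=T(T/t)^{(d-1)/2}$. For $y\ge y(t)$, the first term in the exponent is at most $y/4$. Hence

$$
\mathbb E\log(2M(t))\lesssim y(t)+\Lambda.
$$

Let $Z=\#Y$ and $t_k=2^kT$. Symmetrize, and chain through maximal $t_k$-separated families of traces. Once $t_k>Z$, take the family to consist of the empty set. Step $k$ has at most $M(t_k)$ links, each supported on at most $2t_k$ points. By the maximal inequality for Rademacher sums and Cauchy–Schwarz, the expectation in the lemma is at most a constant times

$$
T+\sum_{k\ge0}\mathbb E\Big[\mathbf 1\{Z\ge t_k\}\sqrt{t_k\log(2M(t_k))}\Big]
\lesssim T+\sum_{k\ge0}\sqrt{t_ky(t_k)}+\sqrt\Lambda\sum_{k\ge0}\sqrt{t_k\mathbb P(Z\ge t_k)}.
$$

The first sum on the right is $T\sum_k2^{-k(d-3)/4}\lesssim T$. The second is $\lesssim\sqrt m\log n$, because $Z\le n$ and $t\,\mathbb P(Z\ge t)\le m\min\{1,t\}$. $\square$

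**Lemma 3.** *For $d\ge4$ and $\lambda\ge1$, put*

$$
\mathcal D(\lambda)=\sup\Big\{|(\mu_n-\mu)\min(1,g/f)|:\ g\ge0\text{ log-concave},\ \int\min(g,f)\le1/\lambda\Big\}.
$$

*Then $\mathbb E\mathcal D(\lambda)\lesssim\varepsilon\lambda^{-1/10}+\zeta$.*

*Proof of Lemma 3.* Write $f=e^{-V}$ and $s_0=\min V$. For $s>s_0$ define

$$
K_s=\{V\le s\},\qquad w_s=e^{V-s}\mathbf 1_{K_s},\qquad p(s)=\mu w_s=e^{-s}\operatorname{vol}K_s.
$$

The function $p$ is the density of $S=V(X_1)+E$, where $E$ is an independent standard exponential variable. By convexity, $\operatorname{vol}K_s/(s-s_0)^d$ is nonincreasing. Hence $S-s_0$ is stochastically dominated by a $\mathrm{Gamma}(d+1)$ variable.

Cauchy–Schwarz with the weight $(1+(s-s_0)/(d+1))^2$ now gives $\int\sqrt p\le\sqrt{5(d+1)}$. By Hölder's inequality,

$$
\int p^{1-\theta}\le(5(d+1))^\theta\qquad(0\le\theta\le1/2). \tag{6}
$$

Note that $5\alpha/4\le1/2$, and that (6) is bounded by an absolute constant for $\theta\le5\alpha/4$.

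Let $D_s(\delta)$ be the supremum of $|(\mu_n-\mu)(w_s\mathbf 1_A)|$ over convex $A\subset K_s$ of relative volume at most $\delta$. Retaining $X_i$ with probability $w_s(X_i)$ produces a thinned sample of $K_s$ of mean size $np(s)$. Jensen's inequality and Lemma 2 give

$$
\mathbb ED_s(\delta)\lesssim\varepsilon(\delta p(s))^\beta+\sqrt{p(s)\Lambda/n}\,\log n. \tag{7}
$$

The Efron–Stein inequality gives $\operatorname{Var}D_s(1)\le\mu w_s^2/n\le p(s)/n$.

Take $g$ as in the statement. Put $A_s=K_s\cap\{g\ge e^{-s}\}$ and $\delta_s=\operatorname{vol}A_s/\operatorname{vol}K_s$. Then

$$
\min(1,g/f)=\int w_s\mathbf 1_{A_s}\,ds,\qquad\int p(s)\delta_s\,ds\le1/\lambda.
$$

The set $\Sigma=\{s:\delta_s>\lambda^{-1/2}\}$ thus satisfies $\int_\Sigma p\le\lambda^{-1/2}$. By Hölder's inequality and (6),

$$
\int_\Sigma p^\beta\le\Big(\int_\Sigma p\Big)^{1/5}\Big(\int p^{1-5\alpha/4}\Big)^{4/5}\lesssim\lambda^{-1/10}.
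$$

Finally,

$$
|(\mu_n-\mu)\min(1,g/f)|\le\int D_s(\lambda^{-1/2})\,ds+\int_\Sigma\mathbb ED_s(1)\,ds+\int|D_s(1)-\mathbb ED_s(1)|\,ds.
$$

By (6) and (7), the middle term is $\lesssim\varepsilon\lambda^{-1/10}+\zeta$ for every $g$. The other two terms do not depend on $g$. Their expectations are $\lesssim\varepsilon\lambda^{-\beta/2}+\zeta$ and $\lesssim\zeta$, respectively. $\square$

To finish the proof of the theorem, take $\lambda=1$ and $g=f\mathbf 1_A$ in Lemma 3, and use (5). $\square$

### 3.4. Maximum likelihood in dimension four and higher

The reduction in [3, 14] pays the full uniform deviation at each of about $\log n$ levels of the density. The decay in $\lambda$ in Lemma 3 makes the corresponding sum converge.

**Theorem 4.** *For all $d\ge4$, $R(d,n)\asymp\min\{1,d\,n^{-2/(d+1)}\}$.*

*Proof of Theorem 4.* Again only the upper bound for $\varepsilon\le1/400$ is needed. In this range $\log n\ge d$. Rescale so that $\max f=1$, and put $u=2(d+1)+4\log n$. The Gamma comparison above gives

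$$
\mathbb P(V(X_1)>u)\le2^{d+1}e^{-u/2}\le n^{-2}.
$$

Let $\mathcal E$ be the event that $V(X_i)\le u$ for all $i$ and $|\mu_n(A)-\mu(A)|\le1/4$ for all convex $A$. By Theorem 3, $\mathbb P(\mathcal E^c)\lesssim\varepsilon$.

We first bound $\hat f$ crudely on $\mathcal E$. Let $b=\log\max\hat f$, and suppose that $b>0$. Since $\mu_n\log\hat f\ge\mu_n\log f\ge-u$, at least half the sample lies in the convex set $A=\{\log\hat f\ge-2u-b\}$. Thus $\operatorname{vol}A\ge\mu(A)\ge1/4$. On the other hand, contraction towards the mode gives

$$
\operatorname{vol}A\le(2u+2b)^d\operatorname{vol}\{\log\hat f\ge b-1\}\le(2u+2b)^de^{1-b}.
$$

It follows that $b\lesssim du$. So on $\mathcal E$ the ratio $r=\hat f/f$ is at most $\lambda_*$ at every sample point, for a deterministic $\lambda_*\ge1$ with $\log\lambda_*\lesssim d\log n$.

Truncating $r$ at $\lambda_*$ does not change $\mu_n\log(1+r)$ on $\mathcal E$, and can only decrease $\mu\log(1+r)$. By (2), on $\mathcal E$,

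$$
\tfrac18h^2(\hat f,f)\le(\mu_n-\mu)\log(1+\min(r,\lambda_*)).
$$

With $\bar\lambda=\min(\lambda,\lambda_*)$ we have the identity

$$
\log(1+\min(r,\lambda_*))=\int_0^\infty\min(1,r/\bar\lambda)\,\frac{\bar\lambda\,d\lambda}{(1+\lambda)^2}.
$$

The function $\hat f/\bar\lambda$ is log-concave and has integral $1/\bar\lambda$. Lemma 3 and (5) therefore give

$$
\mathbb E\big[h^2(\hat f,f)\mathbf 1_{\mathcal E}\big]
\le8\int_0^\infty\mathbb E\mathcal D(\max(1,\bar\lambda))\,\frac{\bar\lambda\,d\lambda}{(1+\lambda)^2}
\lesssim\varepsilon+(1+\log\lambda_*)\zeta\lesssim\varepsilon.
$$

Since $h^2\le1$, the event $\mathcal E^c$ also contributes $\lesssim\varepsilon$. $\square$

### 3.5. Maximum likelihood in dimensions two and three

For $d\le3$ the chaining sum in Lemma 2 does not converge, and we use brackets instead. A *bracket* $[l,u]$ is the set of functions $g$ with $l\le g\le u$.

**Theorem 5.** *$R(3,n)\asymp n^{-1/2}$ and $R(2,n)\lesssim n^{-2/3}(\log n)^{1/3}$.*

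*Proof of Theorem 5.* The lower bound is in Theorem 1. For the upper bounds, put

$$
q=\tfrac74,\quad H(\sigma)=1/\sigma\quad(d=3);\qquad
q=2,\quad H(\sigma)=\sqrt{\log(1/\sigma)/\sigma}\quad(d=2).
$$

**Lemma 4.** *For $0<\sigma\le1/2$, the upper semicontinuous log-concave functions $g\le e^{-|x|}$ can be covered by $e^{CH(\sigma)}$ brackets satisfying $\int(u-l)^q\lesssim\sigma$.*

Related bounds appear in [9, 13]. For $d=2$ the lemma lowers the power of the logarithm in [13] from $3/2$ to $1/2$. For $d=3$ we will need the fact that $q<2$.

*Proof of Lemma 4.* We use two theorems of Bronshtein [2], for $d\le3$.

- The compact convex subsets of $B$ have Hausdorff $\eta$-entropy $\lesssim\eta^{-(d-1)/2}$.
- The convex functions bounded by $b$ on a box $2Q$ have uniform $\eta$-entropy $\lesssim(b/\eta)^{d/2}$ on the concentric box $Q$. (After rescaling, these functions are uniformly Lipschitz on $Q$.)

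*Step 1: reduction to one level.* Let $T(t)=\min\{1,\max\{0,t\}\}$. If $g=e^{-W}$ with $W\ge|x|$, then

$$
g=\sum_{k\ge0}e^{-k}\big(e^{-T(W-k)}-e^{-1}\big),
$$

and the $k$th term vanishes outside $(k+1)B$. It suffices to prove the bound for the functions $T(W)$, where $W$ is closed and convex and $K=\{W\le1\}\subset B$. Indeed, we can then bracket the rescaled $k$th term at accuracy $\sigma e^{k/2}$, using a single trivial bracket once this exceeds $1/2$. The entropies sum to $\lesssim H(\sigma)$, and the $L^q$ widths sum to

$$
\lesssim\sum_ke^{-k}\big((k+1)^d\sigma e^{k/2}\big)^{1/q}\lesssim\sigma^{1/q}.
$$

We may assume that $\sigma$ is small and that $K$ is nonempty.

*Step 2: rounding the domain.* At entropy cost $\lesssim\sigma^{-(d-1)/2}$, specify a compact convex $K_0\subset B$ within Hausdorff distance $\sigma$ of $K$. Put

$$
r(y)=1-\operatorname{dist}(y,K_0),\qquad U(y)=\min_{x\in B(y,1)}\max\{W(x),0\}.
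$$

The function $U$ is convex and takes values in $[0,1]$ on $\{r\ge\sigma\}$.

Let $K_1=\{x:B(x,8\sigma)\subset K_0\}$. Then $K_1\subset K$, and $r\ge8\sigma$ on $B(x,1)$ for $x\in K_1$. Moreover,

$$
T(W)(x)=\max_{y\in B(x,1)}U(y)\qquad(x\in K_1), \tag{8}
$$

because $x+B\subset A+B$ implies $x\in A$ for every closed convex $A$. Outside $K_0+\sigma B$ we have $T(W)=1$. The remaining shell has volume $\lesssim\sigma$, and there we use the bracket $[0,1]$.

*Step 3: boxes.* On $\{r\le1/2\}$ the unit normal $\nu=-\nabla r$ is $4$-Lipschitz, and

$$
|r(y')-r(y)+\langle\nu(y),y'-y\rangle|\le|y'-y|^2. \tag{9}
$$

Fix a small absolute constant $c$, and consider the depths $r_j=(1-c/4)^j/4\ge4\sigma$. As in Dudley's construction [6], choose a maximal $(c/4)\sqrt{r_j}$-separated set on each convex surface $\{r=r_j\}$. It has $\lesssim r_j^{-(d-1)/2}$ points.

At each chosen point centre a box $Q$, with half-length $cr_j$ along $\nu$ and $c\sqrt{r_j}$ in the other directions, and put $r_Q=r_j$. By (9), these boxes cover $\{8\sigma\le r\le1/4\}$, and $r_Q/2\le r\le2r_Q$ on $2Q$. They have bounded overlap. Cover $\{r\ge1/4\}$ by boundedly many further cubes whose doubles lie in $\{r\ge1/8\}$, and put $r_Q=1/4$ for these.

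The set of $x\in K_0$ for which $B(x,1)$ meets $Q$ has volume $\lesssim r_Q^{(d+1)/2}$. This is trivial for the cubes. For the other boxes, let $\nu$ be the normal at the centre. Every $x\in K_0$ and $y'\in Q$ satisfy $\langle y'-x,\nu\rangle\ge1-2r_Q$. If also $|y'-x|\le1$, then $x$ is confined to a box of normal size $\lesssim r_Q$ and tangential size $\lesssim\sqrt{r_Q}$.

Suppose that $U$ is specified to uniform accuracy $\eta_Q$ on each $Q$. Then (8) gives a bracket for $T(W)$ whose width at $x\in K_1$ is at most $2\max\{\eta_Q:Q\cap B(x,1)\ne\emptyset\}$. Hence

$$
\int(u-l)^q\lesssim\sigma+\sum_Q\eta_Q^q\,r_Q^{(d+1)/2}. \tag{10}
$$

*Step 4: the case $d=3$.* Take $\eta_Q=(\sigma/r_Q)^{3/5}$. The sum in (10) is $\lesssim\sum_jr_j(\sigma/r_j)^{21/20}\lesssim\sigma$. The entropy is $\lesssim\sum_jr_j^{-1}(r_j/\sigma)^{9/10}\lesssim1/\sigma$.

*Step 5: a bound on total nonlinearity for $d=2$.* Let $b_Q$ be the uniform distance on $2Q$ from $U$ to the affine functions. We claim that

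$$
\sum_Qb_Q\sqrt{r_Q}\lesssim1. \tag{11}
$$

The cubes contribute a constant. For $2\sigma\le r(y)\le1/2$, let $t(y)$ be a unit tangent to the level curve of $r$, and put $c_1=1/100$. Consider the rhombus with vertices $y\pm c_1\sqrt r\,t$ and $y\pm c_1r\nu$. Let $\Theta(y)$ be the sum of $U$ over these four vertices, minus $4U(y)$.

If $\ell$ is a supporting affine function of $U$ at $y$, then $0\le U-\ell\le\Theta(y)$ on the rhombus. For $c$ small enough, the Lipschitz property of $\nu$ shows that the rhombus of every $y\in Q$ contains $2Q$. Thus $b_Q\le\inf_Q\Theta$. Since $\operatorname{vol}Q\asymp r_Q^{3/2}$, it remains to bound the integral of $\Theta/r$ over $\{2\sigma\le r\le1/2\}$.

Let $\gamma$ parametrize the closed level curve of depth $r$ by arc length, and put $a=c_1\sqrt r$. The point $\gamma(s)\pm a\gamma'(s)$ is within $2a^2\le r/8$ of $\gamma(s\pm a)$. Writing $\omega(y)$ for the oscillation of $U$ on $B(y,r(y)/8)$, we obtain

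$$
\Theta(\gamma(s))\le\sum_\pm\big[U(\gamma(s\pm a))-U(\gamma(s))+\omega(\gamma(s\pm a))\big]+2\omega(\gamma(s)).
$$

The terms containing $U$ cancel on integration around the curve. Since $|\nabla r|=1$, the coarea formula gives $\int\Theta/r\le4\int\omega/r$.

The supremum of the absolute value of a convex function on a ball is at most a constant times its mean absolute value on the doubled ball [8, Section 6.3]. With the Poincaré inequality, this gives

$$
\frac{\omega(y)}{r(y)}\lesssim r(y)^{-2}\int_{B(y,r(y)/4)}|\nabla U|.
$$

By Fubini's theorem, $\int\omega/r\lesssim\int_{\{r\ge\sigma\}}|\nabla U|$. The last integral is $\lesssim1$, because $U$ has variation at most $2$ on each line through this bounded convex set. This proves (11).

*Step 6: the case $d=2$.* Let $L=\log(1/\sigma)$, and round $\max\{b_Q,1/L\}$ up to a power of two, $\bar b_Q$. We have $\sum_Q\sqrt{r_Q}\lesssim L$, so (11) also holds for $\bar b_Q$. Hölder's inequality gives

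$$
\sum_Q\bar b_Q^{2/3}\sqrt{r_Q}\lesssim L^{1/3}.
$$

Take $\eta_Q=L^{-1/6}\bar b_Q^{1/3}\sqrt{\sigma/r_Q}$. Then the sum in (10) is $\lesssim\sigma$.

On each box we specify $\bar b_Q$, an affine approximant of $U$, and the convex remainder, the last two to accuracy $\eta_Q/2$. The remainders cost $\lesssim\sum_Q\bar b_Q/\eta_Q\lesssim\sqrt{L/\sigma}$. The other data cost

$$
\lesssim\sum_jr_j^{-1/2}\Big[\log L+\log\big(2+\sqrt{r_jL/\sigma}\big)\Big]\lesssim\sigma^{-1/2}\log L.
$$

The total is $\lesssim H(\sigma)$. $\square$

We return to the theorem and assume that $n$ is large. By affine equivariance, let $f$ have mean zero and identity covariance. Kim and Samworth [13, Corollary 3 and Lemma 6] show that there are constants $A_0,B_0>0$, depending only on $d$, such that

$$
\hat f\in\mathcal G:=\{g\in\mathcal F_d:g(x)\le e^{B_0-A_0|x|}\}
$$

with probability $1-O(1/n)$, uniformly in such $f$. The exceptional event is negligible.

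Put $\sigma=n^{-1/2}$ and $b=2$ if $d=3$. Put $\sigma=n^{-2/3}(\log n)^{1/3}$ and $b=3$ if $d=2$. In both cases $H(b^{-k}\sigma)\lesssim2^kn\sigma$ for all $k\ge0$.

Apply Lemma 4, after rescaling, to the functions $g^{1/q}$, and intersect successive covers. This gives nested partitions of $\mathcal G$. The $k$th has at most $\exp(C2^kn\sigma)$ cells. Each cell lies in a bracket $[l_k,u_k]$, the brackets are nested, $l_k\ge0$, and

$$
\int(u_k^{1/q}-l_k^{1/q})^q\lesssim b^{-k}\sigma. \tag{12}
$$

For $g\in\mathcal G$, let $g_k$ be a fixed representative of its $k$th cell, and put $\Delta_k=\log\frac{u_k+f}{l_k+f}$. The map $z\mapsto\log(1+z^q)$ is $2$-Lipschitz, and $(\sqrt u-\sqrt l)^2\le(u^{1/q}-l^{1/q})^q$. Hence

$$
\mu\Delta_k^q\lesssim b^{-k}\sigma,\qquad h^2(g,g_0)\lesssim\sigma. \tag{13}
$$

We chain with Ossiander's adaptive truncation [16]. Put $a_k=(2b)^{-k/q}$, and note that $\sum_k2^ka_k\lesssim1$ in both cases. Let $\tau(x)$ be the first $k$ with $\Delta_k(x)>a_k$, or $\infty$ if there is none. Then

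$$
\psi_g-\psi_{g_0}=\sum_{k\ge0}(\psi_{g_{k+1}}-\psi_{g_k})\mathbf 1\{\tau>k\}+\sum_{k\ge0}(\psi_g-\psi_{g_k})\mathbf 1\{\tau=k\}.
$$

For $N$ functions bounded by $a$ with second moments at most $v$, Bernstein's inequality gives

$$
\mathbb E\max_\varphi|(\mu_n-\mu)\varphi|\lesssim\sqrt{v\log(2N)/n}+a\log(2N)/n.
$$

The $k$th term of the first sum is determined by the cell at level $k+1$. It is bounded by $a_k$ and has second moment $\lesssim a_k^{2-q}b^{-k}\sigma=2^ka_k^2\sigma$. It therefore contributes $\lesssim2^ka_k\sigma$.

The $k$th term of the second sum is dominated by $Y_k=\Delta_k\mathbf 1\{\tau=k\}$, which is determined by the cell at level $k$. Its deviation is at most $\mu_nY_k+\mu Y_k$, and

$$
\mu Y_k\le a_k^{1-q}\mu\Delta_k^q\lesssim2^ka_k\sigma.
$$

For $k\ge1$ we have $Y_k\le a_{k-1}$, so this term also contributes $\lesssim2^ka_k\sigma$. For $k=0$, the inequality $\Delta_0>1$ implies $u_0>el_0$ and $u_0>f$. By (12),

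$$
\mu(e^{Y_0}-1)\le2\int_{\{\Delta_0>1\}}u_0\lesssim\sigma.
$$

The exponential moment bound for a maximum then gives $\mathbb E\max\mu_nY_0\lesssim\sigma$. Summing over $k$,

$$
\mathbb E\sup_{g\in\mathcal G}|(\mu_n-\mu)(\psi_g-\psi_{g_0})|\lesssim\sigma. \tag{14}
$$

It remains to treat the representatives $g_0$. Since $\psi_g\ge-\log2$, for $0<t\le1$ we have

$$
\mu(e^{t\psi_g}-1-t\psi_g)\lesssim t^2\mu(e^{\psi_g/2}-1)^2\lesssim t^2h^2(g,f).
$$

Taking $t$ to be a small absolute constant gives

$$
\mathbb E\max_{g_0}\big[(\mu_n-\mu)\psi_{g_0}-\tfrac1{32}h^2(g_0,f)\big]_+\lesssim\sigma. \tag{15}
$$

Now let $g=\hat f\in\mathcal G$. By (2), $\frac18h^2(g,f)\le(\mu_n-\mu)\psi_g$. By (13), $h^2(g_0,f)\le2h^2(g,f)+C\sigma$. Substituting (14) and (15), and absorbing the term $\frac1{16}h^2(g,f)$, we obtain $\mathbb Eh^2(\hat f,f)\lesssim\sigma$. $\square$

### 3.6. The logarithm in the plane is necessary

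**Theorem 6.** *$R^*(2,n)\gtrsim n^{-2/3}(\log n)^{1/3}$.*

*Proof of Theorem 6.* The minimax risk is nonincreasing in $n$, so we may take $n$ large. Put $a=1/\log n$, and let $f$ be proportional to $(1-|x|^2)^a$ on the unit disc.

Consider the annuli $r\le1-|x|\le2r$ with $r=4^{-k}\in[n^{-1/2},1/16]$. There are $\asymp\log n$ of them, and $f\asymp1$ on each. For such an $r$ put $\tau=(na^2r^{3/2})^{-1/6}$, which tends to zero uniformly in $r$.

Pack the annulus with disjoint rectangles of radial half-length $\tau r$ and tangential half-length $\tau\sqrt r$, each symmetric about the radius through its centre. There is room for $\asymp1/\tau$ rows of $\asymp1/(\tau\sqrt r)$ rectangles. Each annulus thus holds $\asymp(na^2)^{1/3}$ rectangles, and their total number is $N\asymp(n\log n)^{1/3}$.

Fix a nonzero smooth function supported in $(-1,1)^2$ and odd in the tangential variable. Let $\varphi_j$ be its affine copy on the $j$th rectangle, multiplied by $ca\tau^2$, where $c$ is a small absolute constant. For $\omega\in\{-1,1\}^N$ put

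$$
f_\omega=f\Big(1+\sum_j\omega_j\varphi_j\Big).
$$

By reflection symmetry $\int f\varphi_j=0$, so $f_\omega$ is a density.

We check log-concavity. Let $v_1,v_2$ be the tangential and radial coordinates of a vector $v$ in the frame of a rectangle. On that rectangle,

$$
-\nabla^2\log f[v,v]=\frac{2a|v|^2}{1-|x|^2}+\frac{4a\langle x,v\rangle^2}{(1-|x|^2)^2}
\gtrsim a\Big(\frac{v_1^2}r+\frac{v_2^2}{r^2}\Big),
$$

because $v_2^2\lesssim\langle x,v\rangle^2+rv_1^2$ there. The Hessian of $\log(1\pm\varphi_j)$ is bounded in absolute value by $Cc$ times the last expression. Hence $f_\omega\in\mathcal F_2$ for small $c$.

Finally, $\int f\varphi_j^2\asymp c^2a^2\tau^6r^{3/2}=c^2/n$. So $h^2(f_\omega,f_{\omega'})$ is of order $c^2/n$ times the Hamming distance between $\omega$ and $\omega'$. For small $c$, Assouad's lemma [14, Lemma 5] gives $R^*(2,n)\gtrsim N/n$. $\square$

Since $R^*\le R$, Theorems 4–6 prove (1).

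## 4. Discussion

### 4.1. Minimax optimality

Kur, Dagan and Rakhlin [14, Theorem 1] prove that $R^*(d,n)\gtrsim n^{-2/(d+1)}$ for $d\ge2$. Together with (1), this gives

$$
R^*(d,n)\le R(d,n)\lesssim d\,R^*(d,n)\qquad\text{for all }d\ge2,\ n\ge d+1.
$$

The case $d=1$ is in [13]. The MLE is therefore minimax rate optimal in every fixed dimension. The factor $d$ in (1) is exact for the MLE. We do not determine here whether other estimators avoid it.

### 4.2. Sample size

For $d\ge3$ and $\eta$ below an absolute constant, the sample size at which the MLE reaches worst-case risk $\eta$ lies between $(cd/\eta)^{(d+1)/2}$ and $(Cd/\eta)^{(d+1)/2}$. For example, at $d=50$, Theorem 1 shows that its risk exceeds $0.05$ for all $n\le10^{43}$.

Up to an absolute factor in the risk, the uniform distribution on the ball is a worst case for every $d\ge3$. The risk there is accounted for by the mass that a hyperplane separates from the sample.

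### 4.3. The exceptional role of the plane

The densities in Theorem 6 spread their curvature over about $\log n$ boundary layers. Each layer receives a fraction $1/\log n$ of the curvature and contributes $(n\log n)^{-2/3}$ to the risk. Adding these contributions produces the exponent $1/3$. Inequality (11) is the matching statement for the upper bound: all the layers of a bounded convex function share a single curvature budget.

## 5. Examples

Let $d\ge4$ and $\varepsilon\le1$. By Theorem 3 and desymmetrization [15], the Rademacher complexity of the convex sets under any log-concave distribution is $\lesssim\varepsilon+n^{-1/2}\lesssim\varepsilon$.

### 5.1. Classification by convex sets

Let the inputs be log-concave, with binary labels drawn from an arbitrary conditional distribution. The zero-one loss class has the same Rademacher complexity as the convex sets, up to an additive $n^{-1/2}$. Hence every empirical risk minimizer over convex sets has expected error at most

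$$
\inf_{A\text{ convex}}\operatorname{err}(A)+Cd\,n^{-2/(d+1)}.
$$

### 5.2. Bounded convex regression

Let the responses lie in $[-1,1]$, with a convex regression function on the support of a log-concave design. Every convex $\varphi$ with values in $[-1,1]$ satisfies $\varphi=1-\int_{-1}^1\mathbf 1\{\varphi\le s\}\,ds$. This class therefore also has Rademacher complexity $\lesssim\varepsilon$. By the contraction principle [15], least squares over it has squared $L^2(\mu)$ risk at most $Cd\,n^{-2/(d+1)}$. In [14, Remark 3] this dependence on $d$ was obtained for the ball only.

## 6. Conclusion

We determined the worst-case Hellinger risk of log-concave maximum likelihood up to absolute constants, for every dimension $d\ge2$ and every sample size $n\ge d+1$. The result is given by (1). Theorem 3 gives the corresponding uniform law of large numbers over convex sets. For $d\ge4$ both results rest on Lemma 1, which compares the effect of adding one point to an arbitrary convex body with its effect on a ball.

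Natural next steps are:

- to decide whether $R(d,n)\,n^{2/(d+1)}$ converges for fixed $d\ge3$, and to identify the limit;
- to extend the bounds to $s$-concave densities and misspecified models.
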